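# Minimum Time Headway of Linear Platoons Tracking a Varying-Speed Leader under a Delayed MPF Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much time headway a vehicle platoon needs in order to follow a leader whose speed keeps changing. Each follower uses a linear time-invariant controller, sees the motion of at most $r$ predecessors, and receives all of this information with a known delay $\theta>0$. The persistent part of the leader's position obeys a known model of order $m$, made of polynomial and sinusoidal modes. We require that the spacing errors converge to zero and that the peak gain from the $r$ predecessors to each follower beyond the first $r$ is at most one.

We characterize the minimum headway for every such model, and we construct an observer-based controller for every larger headway. For polynomial leaders, the minimum is $\theta$ divided by the smallest zero of the Laguerre polynomial $L^{(r-1)}_{\lfloor m/2\rfloor}$. The worst case over all models of order $m$ is $\theta(1/r+m/r^2)$ up to absolute constants. Thus the headway grows linearly with the order of the leader, while this additional cost falls quadratically with the number of predecessors. For polynomial leaders, we also show that the usual $\mathcal H_\infty$ test misses this limit, and we find the order of the peaking that is unavoidable between successive thresholds when the controller has finite memory.

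## I. Introduction

The time headway of a platoon sets its road throughput, and string stability limits how small the headway can be. Multiple-predecessor following (MPF) relaxes this limit. Admissible headways for fixed-structure MPF controllers were derived in [2], [3], and extended to communication and actuation delays in [4]–[7]. These works regulate the spacing at constant leader speed, and their headway bounds come from frequency response conditions.

Jiang, Abolfazli and Charalambous [1] proposed an observer-based MPF controller for a leader whose speed varies but converges exponentially. They ask for vanishing spacing errors and for non-amplification of their peak values. They check the latter through an $\mathcal H_\infty$ condition, minimize the headway by bisection, and tune the observer against peaking. Two of their future directions are a leader whose speed varies persistently and links with delays.

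We ask how far this program can go when both features are present. Without delay, cooperative controllers can work at any positive headway [8], so a limit that is valid for all controllers must involve the delay. With input delay, only special spacing policies can be tracked for *every* predecessor motion [11]. To our knowledge, the headway needed between these two extremes, for a leader with a given dynamic model, has not been determined. The main contributions are as follows.

- For linear controllers with delay $\theta$ and $r$ predecessors, we give a necessary condition on the headway that is also sufficient, except possibly at the threshold itself (Theorem 1). The controller we construct also meets the predecessor-follower peak requirement of [1].
- For polynomial leaders, we compute the threshold exactly (Theorem 2). A converging speed or a constant acceleration needs only $\theta/r$. Every richer model needs strictly more.
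- For all models of order $m$, whatever their frequencies, the threshold is at most $6\theta(r+4m)/r^2$, and polynomial leaders attain this order (Theorem 3). Hence, at a fixed headway, the order that can be tracked grows like $r^2$.
- For polynomial leaders, we extend the lower bound to the predecessor-follower requirement under a condition on the static gains (Theorem 4). We also quantify the peaking below the threshold (Theorem 5).

Several tools are classical. These are the internal model principle [12], the connection between peak string stability, nonnegative impulse responses and collision avoidance [9], [10], and the duality of moment cones [13]. The closest mathematical precedent is in numerical analysis, where positivity limits the order of an integration scheme [14]. Ait-Haddou [15] bounds those limits by Laguerre zeros, using duality and Gauss quadrature for Poisson measures. Theorem 2 uses the same kind of argument for a different moment problem. Theorem 3 needs a separate argument, because Gauss quadrature does not apply to general frequencies.

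Sec. II gives notation and Sec. III formulates the problem. Sec. IV presents the controller, and Sec. V evaluates the minimum headway. Peaking is discussed in Sec. VI. Sec. VII contains examples and Sec. VIII concludes. The proofs are in the appendices.

## II. Notation

The symbol $\partial$ denotes differentiation and $*$ denotes convolution. For a polynomial $\chi$, we write $F\equiv G \pmod\chi$ if $F-G$ vanishes at every root of $\chi$ to at least the multiplicity of that root. The Erlang density
$$\nu_{k,h}(x)=\frac{x^{k-1}e^{-x/h}}{(k-1)!\,h^k},\qquad x\ge0,$$
has Laplace transform $(1+hs)^{-k}$. The smallest zero of the generalized Laguerre polynomial $L_n^{(r-1)}$ is denoted by $\xi_{n,r}$.

## III. Problem Formulation

### A. Vehicle and leader dynamics

As in [1], follower $i\in\{1,\dots,N\}$ has state $x_i=[p_i,v_i,a_i]^T$ and dynamics $\tau\dddot p_i+\ddot p_i=u_i$, written as $\dot x_i=Ax_i+Bu_i$. Vehicle $0$ is the leader.

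**Assumption 1.** The leader model is a monic real polynomial $\chi$ of degree $m$ that is divisible by $s^2$ and has all its roots on the imaginary axis. Let $\mathcal V$ be the space of real solutions of $\chi(\partial)f=0$. The leader may follow any $C^1$ trajectory such that $p_0-f\to0$ and $\dot p_0-\dot f\to0$ for some $f\in\mathcal V$.

The leader of [1] corresponds to $\chi=s^2$. Constant acceleration gives $s^3$, constant jerk gives $s^4$, and a speed oscillation contributes a factor $s^2+\omega^2$.

### B. Inter-vehicle distance

The desired distance is $D+hv_i$ with $h>0$. After replacing $p_i$ by $p_i+iD$, the spacing error is
$$e_i=p_i-p_{i-1}+hv_i .$$
We write $w=1+hs$ throughout.

### C. Communication structure

Let $r_i=\min\{i,r\}$ and $N>r$.

**Assumption 2.** Free responses decay exponentially, and the response of follower $i$ from rest is
$$p_i=\sum_{l=1}^{r_i}g_{i,l}*p_{i-l}. \tag{1}$$
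Each real kernel $g_{i,l}$ vanishes before time $\theta>0$ and satisfies $\int e^{\epsilon x}|g_{i,l}(x)|\,dx<\infty$ for some $\epsilon>0$. For $i>r$, the kernels $g_{i,l}=g_l$ do not depend on $i$.

A design satisfying Assumption 2 is called *admissible*. There is no restriction on its gains, order or internal structure. The class includes proper, exponentially stabilizing linear controllers that use the delayed positions, speeds and accelerations of the $r$ predecessors. It excludes undelayed responses to a predecessor, and messages that relay the motion of vehicles more than $r$ places ahead.

Let $H_{i,l}$ and $H_l$ be the transforms of the kernels. Let $G_i$ be the transfer function from $p_0$ to $p_i$, with $G_0=1$. Then $E_i=wG_i-G_{i-1}$ is the transfer function from $p_0$ to $e_i$.

### D. Control objectives

The speeds satisfy $v_i=\sum_l g_l*v_{i-l}$ for $i>r$, and the errors satisfy $e_i=\sum_l g_l*e_{i-l}$ for $i>r+1$. Define the *peak gain*
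$$\gamma=\sum_{l=1}^r\|g_l\|_{L^1}.$$
It is the smallest constant such that $\|\sum_l g_l*y_l\|_\infty\le\gamma\max_l\|y_l\|_\infty$ for all bounded signals $y_l$. The objectives are:

- $\mathrm O_1$: $e_i(t)\to0$ for all $i$ and all leader trajectories in Assumption 1.
- $\mathrm O_2$: $\gamma\le1$, so that a follower never amplifies the largest peak among its $r$ predecessors.

Let $h^*(\chi,r)$ be the infimum of the headways at which an admissible design achieves both objectives.

We also consider the predecessor-follower requirement of [1], in its finite-horizon form. It asks that, for every smooth leader motion starting from rest,
$$\sup_{t\le T}|e_i(t)|\le\sup_{t\le T}|e_{i-1}(t)|\qquad\text{for all } i\ge2,\ T>0. \tag{2}$$

## IV. Observer-Based Controller

### A. A moment condition

**Lemma 1.** An admissible design achieves $\mathrm O_1$ if and only if $G_i\equiv w^{-i}\pmod\chi$ for all $i$. In that case, every follower satisfies $\sum_l H_{i,l}w^l\equiv1\pmod\chi$, or equivalently
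$$\sum_{l=1}^{r_i}\int_\theta^\infty g_{i,l}(x)\,\big((1-h\partial)^lf\big)(x)\,dx=f(0)\qquad\text{for all }f\in\mathcal V. \tag{3}$$

*Proof.* See Appendix A.

Let $\mathcal V_+$ be the set of $f\in\mathcal V$ that are nonnegative on $[\theta,\infty)$. The condition that governs the headway is
$$\int_0^\infty f(x)\,\nu_{r,h}(x)\,dx\ge0\qquad\text{for all }f\in\mathcal V_+. \tag{$C_h$}$$

### B. Observer design

Follower $i>r$ estimates its desired position from the delayed position of vehicle $i-r$:
$$
\begin{aligned}
\dot z_{i,1}&=b\,\big(p_{i-r}(t-\theta)-z_{i,1}\big),\\
\dot z_{i,k}&=b\,(z_{i,k-1}-z_{i,k}),\qquad 2\le k\le M,\\
\hat p_i&=\sum_{k=3}^M c_kz_{i,k}.
\end{aligned}\tag{4}
$$
Because the sum starts at $k=3$, the first three derivatives of $\hat p_i$ are linear combinations of the observer states and its input. Put $\hat x_i=[\hat p_i,\dot{\hat p}_i,\ddot{\hat p}_i]^T$, choose $K$ with $A-BK$ Hurwitz, and apply
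$$u_i=\tau\dddot{\hat p}_i+\ddot{\hat p}_i-K(x_i-\hat x_i). \tag{5}$$
The difference $x_i-\hat x_i$ evolves with the matrix $A-BK$. Hence this controller is internally stable, and it gives $H_l=0$ for $l<r$ and
$$H_r(s)=H(s):=e^{-\theta s}\sum_{k=3}^Mc_k\Big(\frac b{s+b}\Big)^k. \tag{6}$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(i) If a design achieves $\mathrm O_1$ and $\mathrm O_2$ at headway $h$, then $(C_h)$ holds.

(ii) Suppose that $(C_{h_0})$ holds and $h>h_0$. For every sufficiently large $b$, there are $M$ and $c_k\ge0$, and admissible controllers for the first $r$ followers, such that (4)–(5) achieves $\mathrm O_1$, $\mathrm O_2$ and (2) for every $N$.

Consequently, $h^*(\chi,r)=\inf\{h:(C_h)\text{ holds}\}$, and every larger headway is achievable.

*Proof.* See Appendix B.

**Remark 1.** Objective $\mathrm O_2$ concerns followers $i>r$. In our construction, the first $r$ followers may overshoot the leader's speed, and $e_1$ may be large. The proof of (i) applies to any single follower, with $r_i$ in place of $r$. Thus the lower bound also holds for nonidentical controllers, and a peak gain above one at the first follower is unavoidable when $h<h^*(\chi,1)$.

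## V. String Stability and Time Headway Minimization

### A. Polynomial leaders

**Theorem 2.** Let $\chi=s^m$ and $n=\lfloor m/2\rfloor$. Then
$$h^*(s^m,r)=\frac{\theta}{\xi_{n,r}}\ \ge\ \theta\,\frac{n+r}{r(r+1)}. \tag{7}$$

*Proof.* See Appendix C.

In particular, $h^*=\theta/r$ for $m=2,3$, and $h^*=\theta/(r+1-\sqrt{r+1})$ for $m=4,5$. For fixed $r$, the Mehler–Heine formula [16, Thm. 8.1.3] gives $4n\,\xi_{n,r}\to j_{r-1,1}^2$, where $j_{r-1,1}$ is the first positive zero of the Bessel function $J_{r-1}$. Therefore
$$h^*(s^m,r)\sim \frac{2m\theta}{j_{r-1,1}^2}\qquad(m\to\infty).$$
No fixed headway suffices for all polynomial leaders.

### B. Arbitrary leader models

One might expect suitably chosen frequencies to be much harder to track than polynomials. The next theorem shows that they cost at most a constant factor more.

**Theorem 3.** Let $\chi$ satisfy Assumption 1 and have degree $m$.

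(i) We have $h^*(\chi,r)\ge\theta/r$, with equality exactly when $\chi=s^2$ or $\chi=s^3$.

(ii) We have $h^*(\chi,r)\le6\theta(r+4m)/r^2$. Hence
$$\theta\,\frac{r+\lfloor m/2\rfloor}{r(r+1)}\ \le\ \sup_{\deg\chi=m}h^*(\chi,r)\ \le\ 6\theta\,\frac{r+4m}{r^2}.$$

(iii) If $m/r\to0$, then $r\,h^*(\chi,r)/\theta\to1$, uniformly over the roots of $\chi$.

*Proof.* See Appendix D.

### C. Predecessor-follower string stability

Objective $\mathrm O_2$ allows arbitrary predecessor signals, whereas (2) involves only signals generated by the leader. For the usual choices of static gains, (2) alone already forces the lower bound (7).

**Theorem 4.** Let $\chi=s^m$ and $n=\lfloor m/2\rfloor$. Suppose that one admissible design achieves $\mathrm O_1$ and (2) for every $N$. Suppose also that $1$ is a simple root of $z^r-\sum_lH_l(0)z^{r-l}$, and that all other roots lie in the open unit disc. Then
$$h\ \ge\ \frac{\theta}{r\,\xi_{n,1}}\ \ge\ \frac{\theta}{\xi_{n,r}}.$$

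*Proof.* See Appendix E.

**Remark 2.** Under $\mathrm O_1$, the root condition is automatic for $r=1$. It also holds whenever all $H_l(0)\ge0$ and $H_1(0)>0$. For such designs, requirement (2) permits at most a linear gain in $r$. Controller (4)–(5) skips the intermediate predecessors and violates the root condition when $r\ge2$, which allows it to combine (2) with the quadratic gain. We do not claim a lower bound from (2) alone without the root condition.

## VI. Peaking Discussion

Below the threshold, exact tracking forces $\gamma>1$. The excess can be made small, but only by using a long memory. We set $\xi_{0,r}=\infty$.

**Theorem 5.** Let $\chi=s^m$.

(i) Suppose that $\theta/\xi_{q-1,r}<h<\theta/\xi_{q,r}$ with $1\le q\le\lfloor m/2\rfloor$. Let $\gamma(T)$ be the infimum of $\gamma$ over admissible designs that achieve $\mathrm O_1$ and whose kernels $g_l$ vanish outside $[\theta,T]$. There are constants $c,c'>0$, independent of $T$, such that for all large $T$,
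$$c\,T^{-(2q-1)}\le\gamma(T)-1\le c'\,T^{-(2q-1)}.$$

(ii) For every $h>\theta/r$, some admissible design achieves $\mathrm O_1$ with $\sum_l\|H_l\|_{\mathcal H_\infty}=1$.

*Proof.* See Appendix F.

**Remark 3.** For a leader of converging speed, as in [1], the peak objective is achievable at every $h>\theta/r$. For polynomial leaders of higher order, the $\mathcal H_\infty$ test can still be passed at these headways. However, the peak objective needs a headway larger by the factor $r/\xi_{n,r}$, which is unbounded in $m$. An extension of [1] to such leaders must therefore test the impulse responses.

## VII. Examples

Table I lists the ratio $h^*(s^m,r)/\theta$ from Theorem 2.

**Table I. Minimum headway in units of the delay**

| | $m=2,3$ | $m=4,5$ | $m=6,7$ | $m=8,9$ |
|---|---|---|---|---|
| $r=1$ | 1.000 | 1.707 | 2.405 | 3.100 |
| $r=2$ | 0.500 | 0.789 | 1.069 | 1.345 |
| $r=3$ | 0.333 | 0.500 | 0.659 | 0.815 |

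For instance, [1] reports $h=0.112$ s for $r=3$ without delay. With $\theta=0.2$ s, objectives $\mathrm O_1$ and $\mathrm O_2$ are achievable at that headway for polynomial leaders with $m\le5$. No admissible design achieves them for $m\ge6$.

Now take a constant-jerk leader and $r=3$. The cubic $f(x)=(x-\theta)(x-6h)^2$ belongs to $\mathcal V_+$, and
$$\int f\,\nu_{3,h}=12h^2(2h-\theta).$$
This certifies that $h\ge\theta/2$. At $h=\theta/2$, the Gauss rule corresponds to the ideal response
$$p_i(t)=\tfrac34\,p_{i-3}(t-\theta)+\tfrac14\,p_{i-3}(t-3\theta).$$
At $h=\theta$, an exact observer (4) is given by $b=3/\theta$ and
$$c_3=\tfrac{23}{33},\qquad c_{12}=\tfrac16,\qquad c_{14}=\tfrac3{22},$$
with all other coefficients zero. Its kernel is nonnegative and has moments $1,\ 3\theta,\ 12\theta^2,\ 60\theta^3$, which are those of $\nu_{3,\theta}$. With one predecessor, no admissible design achieves both objectives at this headway.

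## VIII. Conclusions and Future Directions

### A. Conclusions

For linear MPF platoons with a common delay, we characterized the minimum headway that permits asymptotic tracking of a modeled leader with peak gain at most one. It is given by a Laguerre zero for polynomial leaders. In the worst case over models of order $m$, it is of order $\theta(1/r+m/r^2)$.

### B. Future Directions

- The sharp constant in Theorem 3(ii) remains open.
- Our construction uses exact knowledge of $\theta$, $\tau$ and $\chi$, and we have not bounded the observer order. The costs of uncertainty and of limited order are open.
- Nonlinear controllers and relayed information lie outside Assumption 2 and may have different thresholds.

## Appendix A: Proof of Lemma 1

The kernels have exponential moments, and the elements of $\mathcal V$ grow at most polynomially. Hence, if $p_0$ approaches $f\in\mathcal V$ as in Assumption 1, then $e_i$ approaches the steady-state response $E_i(\partial)f\in\mathcal V$.

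Every $f\in\mathcal V$ occurs in this way, and an element of $\mathcal V$ that tends to zero is identically zero. Thus $\mathrm O_1$ is equivalent to $E_i\equiv0\pmod\chi$ for all $i$. Since $w$ has no zero on the imaginary axis, this is equivalent to $G_i\equiv w^{-i}$ for all $i$. Substitution into (1) gives $\sum_lH_{i,l}w^l\equiv1$.

For $f(x)=e^{-sx}$, the left side of (3) is $\sum_lH_{i,l}(s)(1+hs)^l$. Differentiation in $s$ covers repeated roots. The roots of $\chi$ are symmetric under $s\mapsto-s$, so these functions span the complexification of $\mathcal V$. This proves the equivalence with (3). ∎

## Appendix B: Proof of Theorem 1

The space $\mathcal V$ is translation invariant. The operator $1-h\partial$ is invertible on it, with
$$\big((1-h\partial)^{-k}f\big)(x)=\int_0^\infty f(x+y)\,\nu_{k,h}(y)\,dy,\qquad k\ge1. \tag{8}$$

**Necessity.** Taking $f=1$ in (3) gives $\sum_l\int g_l=1$. Together with $\gamma\le1$, this forces $g_l\ge0$ almost everywhere.

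For $f\in\mathcal V_+$, put $f_l=(1-h\partial)^{l-r}f$ for $0\le l\le r$. By (8), each $f_l$ belongs to $\mathcal V_+$. Applying (3) to $f_0$ yields
$$\int f\,\nu_{r,h}=f_0(0)=\sum_{l=1}^r\int_\theta^\infty g_lf_l. \tag{9}$$
The right side is nonnegative, which proves (i).

**Sufficiency, Step 1: strict positivity.** We have
$$\frac{1+h_0s}{1+hs}=\frac{h_0}h+\Big(1-\frac{h_0}h\Big)\frac1{1+hs}.$$
Therefore $\nu_{r,h}=\nu_{r,h_0}*\eta$, where $\eta$ is a probability measure on $[0,\infty)$ with a component of positive density on $(0,\infty)$.

Let $0\ne f\in\mathcal V_+$ and put $F=(1-h_0\partial)^{-r}f$. This is a nonzero analytic function. Applying $(C_{h_0})$ to the translates $f(\cdot+y)$ shows that $F(y)\ge0$ for $y\ge0$. Consequently,
$$\Lambda(f):=\int f\,\nu_{r,h}=\int F\,d\eta>0\qquad\text{for }0\ne f\in\mathcal V_+. \tag{10}$$

**Step 2: observer coefficients.** Define
$$\Lambda_{k,b}(f)=\int_0^\infty f(\theta+x)\,\nu_{k,1/b}(x)\,dx.$$
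We claim that, for all large $b$, the functional $\Lambda$ is a finite nonnegative combination of the $\Lambda_{k,b}$ with $k\ge3$.

Suppose not. Separation in the finite-dimensional dual of $\mathcal V$ gives $b_j\to\infty$ and unit vectors $f^{(j)}\in\mathcal V$ such that
$$\Lambda(f^{(j)})\le0,\qquad \Lambda_{k,b_j}(f^{(j)})\ge0\quad(k\ge3).$$
Pass to a subsequence with $f^{(j)}\to f\ne0$. For $x>0$ and $k=\lceil b_jx\rceil$, the densities $\nu_{k,1/b_j}$ concentrate at $x$, and each of their moments stays bounded. Hence $f(\theta+x)\ge0$. Thus $f\in\mathcal V_+$ and $\Lambda(f)\le0$, contradicting (10).

Write $\Lambda=\sum_kc_k\Lambda_{k,b}$ and use these coefficients in (6). Then $H\equiv w^{-r}\pmod\chi$. Its kernel is nonnegative and has integral one, so $\mathrm O_2$ holds.

**Step 3: the first follower.** We use a low-gain design, in the spirit of [17]. Put
$$\chi_\epsilon(s)=\chi(s+\epsilon),\qquad \psi(s)=e^{-\theta s}/w.$$
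By Hermite interpolation, there is a unique real polynomial $P_\epsilon$ of degree below $m$ with $\psi P_\epsilon\equiv\chi_\epsilon-\chi\pmod\chi$. It depends linearly on $\chi_\epsilon-\chi$, which has degree below $m$ and coefficients of size $O(\epsilon)$. Define
$$G_1=\frac{\psi P_\epsilon}{w\chi_\epsilon},\qquad R_\epsilon=\frac{\chi_\epsilon-\chi-\psi P_\epsilon}{\chi}.$$
Then $G_1$ is stable, has delay $\theta$ and relative degree at least three, and
$$-E_1=1-wG_1=\frac{\chi}{\chi_\epsilon}(1+R_\epsilon). \tag{11}$$

We use the following observation. Consider a finite sum of delayed, strictly proper rational functions whose singularities in the closed right half-plane are all removable. Its impulse response decays exponentially, because after the largest delay it is a sum of residues in the open left half-plane.

This applies to $R_\epsilon$. By linear dependence on $\chi_\epsilon-\chi$, the $L^1$ norm of its impulse response is $O(\epsilon)$.

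**Step 4: followers $2,\dots,r$.** Put
$$Q=1+w+\dots+w^{r-1},\qquad \Delta=1-w^rH,\qquad S=\Delta G_1/Q.$$
The zeros of $Q$ are $(\zeta-1)/h$ with $\zeta^r=1$ and $\zeta\ne1$. They lie in the open left half-plane. Define
$$G_i=(G_{i-1}-S)/w,\qquad 2\le i\le r.$$
Each $G_i$ is a sum of stable rational functions of relative degree at least three, delayed by $\theta$ or $2\theta$. Follower $i\le r$ receives the leader's position, so it can generate $\hat p_i$ by applying $G_i$ to $p_0$ and then use (5).

By construction, $E_2=\dots=E_r=-S$, and
$$w^{r-1}G_r=G_1-(Q-w^{r-1})S.$$
Since $G_{r+1}=HG_1$, we obtain
$$w^{r-1}E_{r+1}=-\Delta G_1+(Q-w^{r-1})S=-w^{r-1}S.$$
Also, $E_i=HE_{i-r}$ for $i\ge r+2$. Therefore
$$E_i=-H^{\lfloor(i-2)/r\rfloor}S\qquad(i\ge2). \tag{12}$$

Equations (11) and (12), together with $\Delta\equiv0\pmod\chi$, give $\mathrm O_1$. For $i\ge3$, the error $e_i$ equals either $e_{i-1}$ or its convolution with a causal probability density. This proves (2) for $i\ge3$.

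Finally,
$$E_2=\frac{\Delta\psi P_\epsilon}{Qw\chi}\cdot\frac1{1+R_\epsilon}\cdot E_1 .$$
By the observation in Step 3, the first factor has an impulse response of $L^1$ norm $O(\epsilon)$. By a Neumann series, the second is a causal operator with peak gain $1+O(\epsilon)$. Hence (2) also holds for $i=2$ when $\epsilon$ is small. ∎

## Appendix C: Proof of Theorem 2

The $n$-point Gauss rule for $\nu_{r,h}$ has positive weights and is exact through degree $2n-1$ [16, Sec. 3.4]. Its nodes $y_1<\dots<y_n$ are $h$ times the zeros of $L_n^{(r-1)}$, so $y_1=h\xi_{n,r}$.

If $y_1<\theta$, take
$$f(x)=(x-\theta)\prod_{k=2}^n(x-y_k)^2. \tag{13}$$
This polynomial belongs to $\mathcal V_+$. It is negative at $y_1$ and zero at the other nodes. Thus $\int f\nu_{r,h}<0$, and $(C_h)$ fails.

Suppose that $y_1\ge\theta$, and let $f\in\mathcal V_+$. Its degree is at most $2n$, and its coefficient $a$ of $x^{2n}$ is nonnegative. The polynomial $f-a\prod_k(x-y_k)^2$ has degree at most $2n-1$ and is nonnegative at every node. Its integral is therefore nonnegative, and so is that of $f$. Thus $(C_h)$ holds, and Theorem 1 gives the equality in (7).

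For the inequality, use the expansion
$$\frac{L_n^{(r-1)}(x)}{L_n^{(r-1)}(0)}=1-\frac nr\,x+\frac{n(n-1)}{2r(r+1)}\,x^2-\cdots .$$
The reciprocals of the zeros have sum $n/r$, and their squares have sum $n(n+r)/(r^2(r+1))$. The largest reciprocal is at least the second sum divided by the first. ∎

## Appendix D: Proof of Theorem 3

**Part (i).** Taking $f=x-\theta$ in $(C_h)$ gives $rh\ge\theta$.

If $\chi(j\omega)=0$ with $\omega>0$, then
$$f(x)=\omega(x-\theta)-1+\cos\omega(x-\theta)$$
belongs to $\mathcal V_+$. Condition $(C_h)$ then implies
$$\omega(rh-\theta)\ge1-(1+\omega^2h^2)^{-r/2}.$$
For $h\ge\theta/r$, the right side is bounded away from zero. Hence $h^*>\theta/r$. In the remaining case $\chi=s^m$, the claim follows from (7) and $\xi_{1,r}=r$.

For the other parts, we bound the initial values of a damped leader mode by its tail, uniformly in the frequencies.

**Lemma 2.** Let $f\in\mathcal V$, $y(x)=e^{-x}f(x)$, $T>0$ and $\sigma>1$. Put $\beta=(\sigma+1)/(\sigma-1)$. Then
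$$\Big(\int_0^Te^{-2\sigma(T-x)}y(x)^2\,dx\Big)^{1/2}\le\sqrt{2m}\,\beta^m\int_T^\infty|y(x)|\,dx.$$

*Proof.* The function $U(s)=\chi(s-1)/\chi(s+1)$ is stable and has modulus one on the imaginary axis. Let $\phi$ be the impulse response of $1-U$. Then $\phi(0+)=2m$.

On the imaginary axis, $|1-U|^2=2\operatorname{Re}(1-U)$. Parseval's identity and Fourier inversion at the jump of $\phi$ therefore give
$$\|\phi\|_2^2=\phi(0+)=2m.$$

The zeros of $U$ are the roots of $\chi$ shifted by one, with the same multiplicities. Hence
$$y(x)=\int_0^\infty\phi(u)\,y(x+u)\,du.$$
Put $z(t)=y(T-t)$ for $t\ge0$. Splitting the integral at $x+u=T$ gives
$$z=\phi*z+d,\qquad d(t)=\int_0^\infty\phi(t+u)\,y(T+u)\,du.$$
By Minkowski's inequality, $\|d\|_2\le\sqrt{2m}\int_T^\infty|y|$.

Since $z$ grows at most like $e^t$ times a polynomial, its Laplace transform on $\operatorname{Re}s=\sigma$ is that of $d$ divided by $U$. On this line, each of the $m$ factors of $1/U$ has modulus at most $\beta$. Plancherel's theorem gives $\|e^{-\sigma t}z\|_2\le\beta^m\|d\|_2$, which proves the lemma. ∎

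**A sufficient condition for $(C_h)$.** Rescale time so that the headway is one and the delay is $t=\theta/h$. This preserves Assumption 1 and the degree $m$.

Choose $\kappa>1$ and $\sigma>1$ with $2\sigma t<2r-1$. For $0<x\le t$, we have $e^{2\sigma(t-x)}\le(t/x)^{2\sigma t}$. Therefore
$$\int_0^tx^{2r-2}e^{-2\sigma x}\,dx\le\frac{e^{-2\sigma t}\,t^{2r-1}}{2r-1-2\sigma t}.$$
Now apply Cauchy–Schwarz and Lemma 2 with $T=\kappa t$, and use $x^{r-1}\ge T^{r-1}$ for $x\ge T$. This gives
$$\int_0^t|y|\,x^{r-1}dx\le\rho\int_{\kappa t}^\infty|y|\,x^{r-1}dx,$$
where
$$\rho=\Big(\frac{2mt}{2r-1-2\sigma t}\Big)^{1/2}\beta^m\,e^{\sigma t(\kappa-1)}\,\kappa^{1-r}. \tag{14}$$
If $\rho\le1$ and $f\ge0$ on $[t,\infty)$, then $\int_0^\infty f(x)x^{r-1}e^{-x}dx\ge0$. Thus $\rho\le1$ implies $(C_h)$.

**Part (ii).** Choose $\kappa=e$, $\sigma=1+4m/r$ and $t=r/(6\sigma)$. Then
$$\beta^m=\Big(1+\frac r{2m}\Big)^m\le e^{r/2},\qquad 2mt\le\frac{r^2}{12},\qquad 2r-1-2\sigma t\ge\frac{2r}3.$$
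Since $\tfrac12+\tfrac{e-1}6-1<-\tfrac15$, equation (14) gives
$$\rho^2\le\frac{e^2}8\,r\,e^{-2r/5}\le\frac{5e}{16}<1.$$
Hence $(C_h)$ holds at $h=\theta/t=6\theta(r+4m)/r^2$. The lower bound on the supremum is (7).

**Part (iii).** Fix $\kappa=\sigma>1$ and take $t=r/\sigma^2$. Since $m\ge2$, the assumption $m/r\to0$ implies $r\to\infty$. Equation (14) gives
$$\rho=O(\sqrt m)\,\beta^m\,e^{-r(\ln\sigma-1+1/\sigma)}\to0,$$
because $\ln\sigma>1-1/\sigma$. Thus, eventually, $h^*\le\sigma^2\theta/r$ for every $\chi$ of degree $m$. Let $\sigma\downarrow1$ and use part (i). ∎

## Appendix E: Proof of Theorem 4

Let $p_0$ range over smooth, compactly supported functions. By (2) and time invariance, the map $e_{i-1}|_{(-\infty,0]}\mapsto e_i(0)$ is well defined and has norm at most one in the supremum norm. The Hahn–Banach and Riesz theorems give a signed measure $\eta_i$ on $[0,\infty)$, of total variation at most one, with $e_i=\eta_i*e_{i-1}$. Its Laplace transform satisfies $E_i=\hat\eta_iE_{i-1}$.

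For $s$ near zero, the polynomial $z^r-\sum_lH_l(s)z^{r-l}$ has a simple, strictly dominant, analytic root $\lambda(s)$ with $\lambda(0)=1$. Recursion (1) gives
$$G_i(s)=c(s)\lambda(s)^i+O(\varrho^i),\qquad\varrho<|\lambda(s)|,$$
where $c$ is analytic. Since $G_i(0)=1$ for every $i$, we have $c(0)=1$. The coefficient of $\lambda^{i-1}$ in $E_i$ is $c\,(w\lambda-1)$.

The function $w\lambda-1$ is not identically zero. Otherwise, $\sum_lH_lw^l=1$ throughout the right half-plane, contradicting $|H_l(s)|\le\gamma e^{-\theta s}$ as $s\to+\infty$. Hence $\hat\eta_i(s)\to\lambda(s)$ for all small real $s>0$.

Let $\eta$ be a weak-$*$ limit point of the $\eta_i$. It has total variation at most one, and $\hat\eta=\lambda$ for small $s>0$. Letting $s\downarrow0$ shows that its total mass is one. Thus $\eta$ is a probability measure.

By analytic continuation, $\hat\eta^{\,r}=\sum_lH_l\hat\eta^{\,r-l}$ for all $s>0$. It follows that $\hat\eta(s)^r\le\gamma e^{-\theta s}$, so $\eta$ is supported in $[\theta/r,\infty)$.

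By Lemma 1, $1/w$ satisfies the characteristic equation up to $O(s^m)$. Since the root is simple, $\lambda=1/w+O(s^m)$. Differentiating and using monotone convergence, we find that $\eta$ and $\nu_{1,h}$ have the same moments through degree $m-1$. The test polynomial (13), with one predecessor and delay $\theta/r$, now gives $h\xi_{n,1}\ge\theta/r$.

Finally, convolve the Gauss rule for $\nu_{1,1}$ with itself to obtain an $r$-fold convolution. The result is supported in $[r\xi_{n,1},\infty)$ and has the moments of $\nu_{r,1}$ through degree $2n-1$. Using (13) once more gives $\xi_{n,r}\ge r\xi_{n,1}$. ∎

## Appendix F: Proof of Theorem 5

**Lower bound in (i).** Take $f$ from (13) with $q$ in place of $n$. Then $\int f\nu_{r,h}=-c_0<0$. The polynomials $f_l$ in (9) satisfy $0\le f_l\le CT^{2q-1}$ on $[\theta,T]$ for large $T$.

Identity (9) requires only $\mathrm O_1$. Writing $g_l^-$ for the negative part of $g_l$, it gives
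$$\sum_l\|g_l^-\|_{L^1}\ge\frac{c_0}{C\,T^{2q-1}}.$$
The claim follows from $\gamma=1+2\sum_l\|g_l^-\|_{L^1}$.

**Upper bound in (i).** There is a smooth density $g^0\ge0$, compactly supported in $(\theta,\infty)$, with the moments of $\nu_{r,h}$ through degree $2q-2$. For $q=1$, this is immediate. For $q\ge2$, Appendix C shows that $(C_{h_0})$ holds for the model $s^{2q-1}$ at $h_0=\theta/\xi_{q-1,r}<h$, so (10) holds for that model. If no $g^0$ existed, separating $\Lambda$ from the cone of nonnegative smooth kernels would contradict (10).

Choose smooth functions $\varphi_k$, supported in $(1/2,1)$, with $\int x^{k'}\varphi_k=\delta_{kk'}$ for $0\le k,k'<m$. Put $d_k=\int x^k(\nu_{r,h}-g^0)$ and
$$g_r(x)=g^0(x)+\sum_{k=2q-1}^{m-1}d_k\,T^{-k-1}\varphi_k(x/T),\qquad g_l=0\quad(l<r). \tag{15}$$
For large $T$, this kernel is supported in $[\theta,T]$. It matches all $m$ required moments and has $L^1$ norm $1+O(T^{-(2q-1)})$.

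It is realized by (5) with $\hat p_i=g_r*p_{i-r}$. For the first $r$ followers, use $G_1$ from Appendix B and $G_i=G_1/w^{i-1}$. Lemma 1 then gives $\mathrm O_1$.

**Part (ii).** Since $h>\theta/r$, construction (15) is available with $q=2$. The transform $H^0$ of the smooth probability density $g^0$ satisfies
$$|H^0(j\omega)|\le1-c_1\min\{\omega^2,1\}$$
for some $c_1>0$. This follows from its positive variance near $\omega=0$, from $|H^0(j\omega)|<1$ for $\omega\ne0$, and from its decay at infinity.

Each $\varphi_k$ in (15) has $k\ge3$, so its moments of degree zero and one vanish. For $T\ge1$, the transform of the correction is therefore bounded by
$$CT^{-3}\min\{\omega^2T^2,1\}\le CT^{-1}\min\{\omega^2,1\}.$$
For large $T$, we obtain $|H_r(j\omega)|\le1$ for all $\omega$, with equality at $\omega=0$. ∎
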